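# Monadic Datalog on Ranked Trees: How Much Branching Does the Descendant-Axis Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In their AMW'16 paper, Frochaux and Schweikardt proved that the *descendant*-axis raises the complexity of monadic datalog containment on trees from EXPTIME to 2EXPTIME. Their reduction stores every machine configuration in a complete binary tree. The present paper determines how much branching such a jump requires. Fix an infinite regular class of unlabeled trees of bounded degree, and consider all ranked labelings of its members. Call a node a *twig* if it has children and all of them are leaves. Emptiness, equivalence, and containment of Boolean queries with *child* and *descendant* are PSPACE-complete if the number of twigs is bounded, EXPSPACE-complete if it is unbounded but the Strahler number is bounded, and 2EXPTIME-complete otherwise. Without the *descendant*-axis, the three cases are complete for PSPACE, PSPACE, and EXPTIME.

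## 1 Introduction

Query containment is one of the basic tasks of static analysis. For monadic datalog on arbitrary finite structures it is 2EXPTIME-complete, by work of Cosmadakis et al. [5] and Benedikt et al. [2].

On finite labeled trees, Gottlob and Koch [8] proved decidability and EXPTIME-hardness. Frochaux, Grohe, and Schweikardt [6] gave an EXPTIME algorithm for queries without the *descendant*-axis, and a 2EXPTIME algorithm for queries with it. Frochaux and Schweikardt [7] showed that the second bound is optimal, already for emptiness on ranked trees.

Their proof builds on Björklund, Martens, and Schwentick [3]. A configuration of length $2^n$ is stored at the leaves of a complete binary tree. Corresponding cells of successive configurations are then at distance $O(n)$, and one rule can compare their addresses through "navigation gadgets". This needs exponentially many nodes within polynomial distance, which words and other thin trees do not have. On words, Mazowiecki, Ochremiak, and Witkowski [11] proved PSPACE-completeness for connected programs without the *descendant*-axis, even with label comparisons over an infinite alphabet. Eliminating the axis by the known rewriting costs an exponential. We are not aware of a tight bound in its presence, for words or for other thin trees.

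The present paper asks on which tree shapes the *descendant*-axis makes static analysis harder. We answer this for every infinite regular class of shapes of bounded degree, with arbitrary ranked labelings (Corollary 11). The axis costs an exponential exactly if the number of twigs is unbounded. Thus it is free on words and on bounded-degree caterpillars, whose side branches are single nodes. On combs, whose side branches have two nodes, it raises PSPACE to EXPSPACE.

The lower bound uses no navigation gadgets. It compares addresses at exponential distance by exploiting the order in which facts are derived. The PSPACE upper bound rests on a decomposition lemma, by which polynomially many bits describe all sets of variables of a rule that can be matched inside a long caterpillar.

The paper is structured as follows. Section 2 introduces notation. Section 3 proves the lower bounds. Sections 4 and 5 prove the upper bounds for bounded Strahler number and for few twigs. Section 6 collects the results and shows that, on thin trees, it matters which of the two queries uses the axis. Two proofs are given in the appendix.

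## 2 Trees, Shapes, and Monadic Datalog

**Trees.** Trees are finite and rooted, and ancestors and descendants are always proper. A *ranked alphabet* $\Sigma$ gives every label an arity, written in unary. In a *ranked tree*, the number of children of a node is the arity of its label.

An ordered tree is viewed as a structure with unary relations $\mathbf{label}_\alpha$, $\mathbf{root}$, $\mathbf{leaf}$, $\mathbf{ls}$ (last sibling) and binary relations $\mathbf{child}$, $\mathbf{desc}$, $\mathbf{fc}$ (first child), $\mathbf{ns}$ (next sibling). Here $\mathbf{desc}(x,y)$ says that $y$ is a descendant of $x$. Following [7], let
$$\tau_u=\{\mathbf{child}\},\qquad \tau_{GK}=\{\mathbf{fc},\mathbf{ns},\mathbf{root},\mathbf{leaf},\mathbf{ls}\}.$$
Superscripts add predicates, and labels are always available. A *tree automaton* is a nondeterministic bottom-up automaton on ranked ordered trees.

**Queries.** An $\mathrm{mDatalog}(\tau)$-query consists of a datalog program over $\tau$, all of whose intensional predicates are unary, and a query predicate $P$. As a unary query, it returns the nodes in $P$ in the least fixed point. As a Boolean query, it *accepts* a tree if the root is among them.

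**Shapes.** A *shape* is an unlabeled ordered tree. A class $\mathcal C$ of shapes has *bounded degree* if the number of children of a node is bounded. Such a class is *regular* if a tree automaton recognises it. A *$\mathcal C$-tree* is a ranked tree whose shape is in $\mathcal C$. Our lower bounds do not use the sibling order, so all results also apply to the underlying unordered trees.

A *twig* is a non-leaf whose children are all leaves. The *Strahler number* of a leaf is $0$. If $s$ is the largest Strahler number among the children of $v$, then $v$ has number $s$ if only one child attains $s$, and $s+1$ otherwise. The Strahler number of a tree is that of its root. A tree of Strahler number $s\geq1$ has at least $2^{s-1}$ twigs.

A *comb* consists of a root-to-leaf path, some of whose non-leaves have one further child, called a *tooth*. Every tooth has a single child, its *tip*, which is a leaf.

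**Decision Problems.** The *containment problem on $\mathcal C$-trees* receives a ranked alphabet and queries $Q_1,Q_2$. It asks whether $Q_1\subseteq Q_2$ holds on all $\mathcal C$-trees over this alphabet. Emptiness and equivalence are defined accordingly. Emptiness reduces to both other problems, and equivalence amounts to two containments. Hence we prove lower bounds for emptiness and upper bounds for containment. We use the following known results.

**Theorem 1.** *On finite ordered labeled trees:*

(a) *(Gottlob and Koch [8]) Every $\mathrm{mDatalog}(\tau_{GK}^{\mathbf{child}})$-query can be translated in polynomial time into an equivalent $\mathrm{mDatalog}(\tau_{GK})$-query in which each rule has one variable, or two variables joined by $\mathbf{fc}$ or $\mathbf{ns}$.*

(b) *(Frochaux et al. [6]) Every $\mathrm{mDatalog}(\tau_{GK}^{\mathbf{child},\mathbf{desc}})$-query can be translated in exponential time into an equivalent one without $\mathbf{desc}$.*

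(c) *(Frochaux et al. [6]) Containment for $\mathrm{mDatalog}(\tau_{GK}^{\mathbf{child}})$ is in EXPTIME.*

(d) *(Frochaux and Schweikardt [7]) Every tree automaton can be translated in polynomial time into an equivalent Boolean $\mathrm{mDatalog}(\tau_{GK}^{\mathbf{child}})$-query.*

## 3 Hardness on Combs and on Binary Trees

**Theorem 2.** *Let $\mathcal C$ be any class of shapes of bounded degree. Emptiness of Boolean queries on $\mathcal C$-trees is*

(a) *EXPSPACE-hard for $\mathrm{mDatalog}(\tau_u^{\mathbf{desc}})$ if the number of twigs in $\mathcal C$ is unbounded;*

(b) *2EXPTIME-hard for $\mathrm{mDatalog}(\tau_u^{\mathbf{desc}})$ if the Strahler number in $\mathcal C$ is unbounded;*

(c) *PSPACE-hard for $\mathrm{mDatalog}(\tau_u)$ if $\mathcal C$ is infinite, and EXPTIME-hard if the Strahler number in $\mathcal C$ is unbounded.*

*Parts (a) and (b) hold for a fixed alphabet.*

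Call an $\mathrm{mDatalog}(\tau_u^{\mathbf{desc}})$-query *simple* if every rule containing $\mathbf{child}$ has one of the forms
$$H(x)\leftarrow \mathbf{child}(x,y),B(y)\qquad\text{or}\qquad H(y)\leftarrow \mathbf{child}(x,y),B(x).$$
A rule without $\mathbf{desc}$ whose $\mathbf{child}$-atoms form a tree can be split, using new predicates, into such rules and rules with one variable. The next lemma, proved in Appendix A, lets us disregard $\mathcal C$.

**Lemma 3.** *Let $\mathcal C$ have bounded degree, and let $Q$ be a simple Boolean query over an alphabet $\Sigma$ with arities at most 2. In polynomial time one can compute a Boolean $\mathrm{mDatalog}(\tau_u^{\mathbf{desc}})$-query $Q'$, which uses $\mathbf{desc}$ only if $Q$ does and whose alphabet depends only on $\Sigma$ and $\mathcal C$, with the following properties. If $Q$ accepts no ranked tree, neither does $Q'$. Conversely, $Q'$ accepts a $\mathcal C$-tree if*

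(i) *$\mathcal C$ is infinite and $Q$ accepts a ranked path, or*

(ii) *$\mathcal C$ has unboundedly many twigs and $Q$ accepts a ranked comb, or*

(iii) *$\mathcal C$ has unbounded Strahler number and $Q$ accepts some ranked tree.*

Part (c) of Theorem 2 follows at once. Intersection non-emptiness is PSPACE-hard for word automata [10] and EXPTIME-hard for automata on trees with arities at most 2 [12]. A simple query can run all the given automata bottom-up. For trees, we record in each label whether the node is a first or a second child.

For (a) and (b), fix a one-tape alternating Turing machine $\mathtt A$ that uses at most $2^n$ cells on input $w$, where $n$ is polynomial in $|w|$. Every non-halting configuration has a first and a second successor, which may coincide. We can choose $\mathtt A$ so that its language is 2EXPTIME-complete [4], or so that it has no universal states and its language is EXPSPACE-complete. All classes involved are closed under complement. So it remains to prove the following.

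**Lemma 4.** *There is an alphabet with arities at most 2 over which one can compute from $w$, in polynomial time, a simple Boolean query $Q$ that accepts some ranked tree iff $\mathtt A$ accepts $w$. If $\mathtt A$ has no universal states, every ranked tree accepted by $Q$ is a comb.*

*Proof.* Write configurations as words of length $2^n$ in which exactly one symbol carries the state. The *context* of a position is the triple formed by its symbol and the two neighbouring symbols, with $\#$ beyond the ends. There are functions $f_1,f_2$ such that a position with context $t$ holds the symbol $f_i(t)$ in the $i$-th successor.

**The encoding.** The alphabet contains a nullary label $\bot$, unary labels $\top$, $\mathit{step}_1$, $\mathit{step}_2$, $\mathit{tooth}$, and a binary label $\mathit{fork}$. Nodes labeled $\top$ or $\mathit{step}_i$ are *gates*.

It also contains binary labels $(t,D)$, where $t$ is a context and $D\subseteq\{1,2\}$. Nodes with these labels are *cells*. If the middle symbol of $t$ carries a state, this state must be accepting, existential, or universal, and $|D|$ must be $0$, $1$, or $2$, respectively.

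A *block* is a downward path of $2^n$ cells that have the same set $D$ and list the contexts of one word. The *address* of a cell is its distance from the last cell of its block. A ranked tree is *well-formed* if the following hold.

1. The root, and no other node, is labeled $\top$.
2. The child of every gate starts a block. The block below the root spells the initial configuration.
3. Every cell has a child labeled $\mathit{tooth}$, whose child is labeled $\bot$.
4. The other child of the last cell of a block is labeled $\bot$ if $D=\emptyset$, and $\mathit{step}_i$ if $D=\{i\}$. If $D=\{1,2\}$, it is a fork with children $\mathit{step}_1$ and $\mathit{step}_2$.

The block directly below this $\mathit{step}_i$-node is the *$i$-th following block*. A cell labeled $(t,D)$ is *correct* if, for all $i\in D$, the cell with the same address in the $i$-th following block has middle symbol $f_i(t)$. By induction from the root, the well-formed trees in which all cells are correct are exactly the encodings of accepting computation trees. Without universal states they contain no forks, so they are combs.

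**Checking well-formedness.** Let $\mathit{Cell}$, $\mathit{Gate}$, and $\mathit{NonGate}$ be the evident unions of labels. Let $\mathit{Last}$ mark the cells with a child labeled $\bot$, $\mathit{step}_i$, or $\mathit{fork}$. For $0\leq j<n$, $j'<j$, and $b\in\{0,1\}$, the following rules compute the addresses:
$$\begin{aligned}
\mathit{Bit}_{j,0}(x)&\leftarrow \mathit{Last}(x)\\
\mathit{Bit}_{j,1-b}(x)&\leftarrow \mathit{Cell}(x),\mathbf{child}(x,y),\mathit{Bit}_{j,b}(y),\mathit{Bit}_{0,1}(y),\dots,\mathit{Bit}_{j-1,1}(y)\\
\mathit{Bit}_{j,b}(x)&\leftarrow \mathit{Cell}(x),\mathbf{child}(x,y),\mathit{Bit}_{j,b}(y),\mathit{Bit}_{j',0}(y).
\end{aligned}$$

A predicate $\mathit{Good}$ now checks conditions 1–4 bottom-up. Each of its rules asks for good children with the prescribed labels. These labels are distinct and the tree is ranked, so every child is inspected; this observation is from [7]. The block length is enforced by asking that a cell whose parent is a cell has a zero bit, while the child of a gate has only ones. Consistency of contexts and of $D$ is a condition on adjacent labels. The initial configuration needs $|w|+O(1)$ further predicates.

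We add the atom $\mathit{Act}(x)$, defined below, to every rule with head $\mathit{Good}(x)$. The query asks for a good root labeled $\top$. It thus accepts exactly the well-formed trees in which all nodes become *active*.

**Activation.** Activation moves down from the root, and passes a cell only after a test. With $\alpha$ ranging over the non-cell labels, the rules are
$$\begin{aligned}
\mathit{Act}(x)&\leftarrow \mathbf{label}_\top(x)\\
\mathit{Act}(y)&\leftarrow \mathit{Act}(x),\mathbf{label}_\alpha(x),\mathbf{child}(x,y)\\
\mathit{Act}(y)&\leftarrow \mathit{Act}(x),\mathbf{label}_{(t,D)}(x),\mathbf{child}(x,y),\textstyle\bigwedge_{i\in D}\mathit{Ok}_i(x).
\end{aligned}$$
A node is *open* if the second-nearest gate among its ancestors is active:
$$\begin{aligned}
\mathit{In}(y)&\leftarrow \mathit{Act}(x),\mathit{Gate}(x),\mathbf{child}(x,y)\\
\mathit{In}(y)&\leftarrow \mathit{In}(x),\mathit{NonGate}(x),\mathbf{child}(x,y)\\
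\mathit{Open}(y)&\leftarrow \mathit{In}(x),\mathit{Gate}(x),\mathbf{child}(x,y)\\
\mathit{Open}(y)&\leftarrow \mathit{Open}(x),\mathit{NonGate}(x),\mathbf{child}(x,y).
\end{aligned}$$
Let $\mathit{Tip}_\gamma$ mark the open tips of cells with middle symbol $\gamma$. An active cell writes its address on its children, and every cell writes the complement of its address on its tooth:
$$\begin{aligned}
U_{j,b}(y)&\leftarrow \mathit{Act}(x),\mathit{Bit}_{j,b}(x),\mathbf{child}(x,y) &&(1)\\
U_{j,b}(y)&\leftarrow \mathit{Bit}_{j,1-b}(x),\mathbf{child}(x,y),\mathbf{label}_{\mathit{tooth}}(y). &&(2)
\end{aligned}$$
The test is the only place where $\mathbf{desc}$ occurs:
$$\begin{aligned}
\mathit{Ok}_i(x)\leftarrow{}& \mathbf{label}_{(t,D)}(x),\ \mathbf{desc}(x,z),\ \mathbf{label}_{\mathit{step}_i}(z),\ \mathbf{desc}(z,e),\ \mathit{Tip}_{f_i(t)}(e),\\
&\textstyle\bigwedge_{j<n,\ b\in\{0,1\}}\big(\mathbf{desc}(x,u_{j,b}),\ U_{j,b}(u_{j,b}),\ \mathbf{desc}(u_{j,b},e)\big). \qquad(3)
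\end{aligned}$$
The program has polynomial size and can be made simple by splitting rules. We show that, in a well-formed tree, all nodes become active iff all cells are correct.

Suppose that all cells are correct. Let $x$ be an active cell labeled $(t,D)$, and let $i\in D$. Let $y$ be the cell with the same address in the $i$-th following block. The gate above the block of $x$ is active, so the tip $e$ of $y$ satisfies $\mathit{Tip}_{f_i(t)}$. Map $u_{j,b}$ to the non-tooth child of $x$ if bit $j$ of the address is $b$, and to the tooth of $y$ otherwise. Then (3) derives $\mathit{Ok}_i(x)$. By induction on the depth, all nodes become active.

Conversely, suppose that all nodes become active, and let $x$ be a cell labeled $(t,D)$. Consider the last stage of the fixed-point iteration at which no descendant of $x$ is active. A child of $x$ becomes active next. So for each $i\in D$, the body of (3) has a match in the facts of this stage. Fix such a match, and let $y$ be the cell with tip $e$.

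The second-nearest gate above $e$ is active, and hence is an ancestor of $x$. Therefore $z$ is the only gate between $x$ and $e$, and $y$ lies in the $i$-th following block.

Now let $j<n$, and let $b$ be the complement of bit $j$ of $x$. The node $u_{j,b}$ lies strictly between $x$ and $e$. Its $U_{j,b}$-fact cannot come from (1), because its active parent could only be $x$. So it comes from (2), and $u_{j,b}$ is a tooth. The only tooth above $e$ is that of $y$, so bit $j$ of $y$ is $1-b$. Hence $x$ and $y$ have the same address. The middle symbol of $y$ is $f_i(t)$, so $x$ is correct. ∎

## 4 EXPSPACE-membership for Bounded Strahler Number

**Theorem 5.** *Given a ranked alphabet, a tree automaton, a number $k$ in unary, and two unary or Boolean queries, containment on the accepted trees of Strahler number at most $k$ is in PSPACE for $\mathrm{mDatalog}(\tau_{GK}^{\mathbf{child}})$, and in EXPSPACE for $\mathrm{mDatalog}(\tau_{GK}^{\mathbf{child},\mathbf{desc}})$.*

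We guess a counterexample piece by piece, together with the least fixed point. Circular derivations are excluded by local orders. This is a standard device, related to the annotations used for two-way automata [13].

**Lemma 6.** *Let $\Phi$ be a monotone operator on the subsets of a finite set of facts. Let sets of facts, called bags, be arranged in a tree so that the bags containing any given fact are connected. Suppose that every fact $f$ has a bag $\beta(f)\ni f$ such that whether $f\in\Phi(S)$ depends only on $S\cap\beta(f)$.*

*Then $S$ is the least fixed point of $\Phi$ iff the sets $S\cap\beta$ have linear orders that agree on the intersections of adjacent bags and satisfy*

- *$f\in\Phi(\{g\in S\cap\beta(f):g<f\})$ for all $f\in S$, and*
- *$f\notin\Phi(S\cap\beta(f))$ for all $f\notin S$.*

*Proof.* For the least fixed point, order the facts by stage and break ties arbitrarily. For the converse, note that two linear orders that agree on their common elements have a common linear extension. Adding one bag at a time, we obtain a linear order on $S$ that extends all the local ones. By induction along it, $S$ is contained in the least fixed point. The second condition says $\Phi(S)\subseteq S$, which gives the other inclusion. ∎

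*Proof of Theorem 5.* By Theorem 1(b), it suffices to prove the first claim. Apply Theorem 1(a) and take the disjoint union of the two programs. Let the bag of a node $v$ consist of the intensional facts at $v$, its parent, its siblings, and its children. These bags satisfy the assumptions of Lemma 6.

Generate the tree top-down. Guess labels, states of an accepting run, Strahler numbers, and the ordered set $S\cap\beta$ for each bag. Check all conditions locally, and record whether a node witnessing non-containment has been seen.

At each node, process a child of largest Strahler number last, by a tail call. All other children have a smaller Strahler number than their parent. So at most $k+1$ calls are pending at any time, and each needs polynomial space. The claim follows by Savitch's theorem. ∎

## 5 PSPACE-membership on Trees with Few Twigs

**Theorem 7.** *Given a ranked alphabet, a tree automaton, a number $k\geq1$ in unary, and two unary or Boolean $\mathrm{mDatalog}(\tau_{GK}^{\mathbf{child},\mathbf{desc}})$-queries, containment on the accepted trees with at most $k$ twigs is in PSPACE.*

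The proof takes the rest of this section. We replace the program by an operator to which Lemma 6 applies with bags of polynomial size.

Let $\mathcal P$ be the disjoint union of the two programs. For every atom $\mathbf{desc}(y,y')$, add to its rule an atom $\mathbf{child}(y,y'')$ with a fresh variable $y''$. This does not change the semantics. Let $n$ be the largest number of variables in a rule afterwards, and let $d$ be the largest arity. Fix a tree with at most $k$ twigs. We may assume that it has more than one node.

**Corridors.** A node is *plain* if it is not the root and has exactly one non-leaf child. All other non-leaves are *junctions*; there are at most $2k$ of them. A *segment* is a maximal path of plain nodes. It has a junction directly above it and one directly below it.

A *corridor* is a pair $(p,q)$ of nodes of one segment, where $p$ is an ancestor of $q$. Its *interior* $I(p,q)$ consists of the nodes strictly between $p$ and $q$, together with their siblings, which are leaves. Every other descendant of $p$ is $q$, a sibling of $q$, or a descendant of $q$.

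**Intervals.** Fix a rule $r$. Let $\sqsubseteq$ be the least preorder on its variables such that $y\sqsubseteq y'$ for every atom $R(y,y')$, and also $y'\sqsubseteq y$ if $R\neq\mathbf{desc}$. Let
$$[u,w]=\{y: u\sqsubseteq y\sqsubseteq w\}.$$
A set $X$ of variables is *convex* if $[u,w]\subseteq X$ for all $u,w\in X$.

Relative to a set of intensional facts, a *match* of $X$ is a map from $X$ to the tree that satisfies all body atoms whose variables are all in $X$. We say that $X$ *fits* $(p,q)$ if it has a match with values in $I(p,q)$.

There can be exponentially many convex sets, but there are at most $n^2$ intervals. The next lemma shows that the intervals carry all the information. Its proof combines the ordering arguments of [9] with lattice interpolation in the style of Baker and Pixley [1].

**Lemma 8.** *If $[u,w]$ fits $(p,q)$ for all $u,w\in X$, then $X$ fits $(p,q)$. For convex $X$, the converse holds as well.*

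*Proof.* The converse follows by restriction. For the first claim, order $I=I(p,q)$ by depth, and nodes of equal depth from left to right. Let $h_{u,w}$ be a match of $[u,w]$ in $I$. For $y\in X$ put
$$h(y)=\max_{u\in X,\ u\sqsubseteq y}\ \ \min_{w\in X,\ y\sqsubseteq w}\ h_{u,w}(y).$$
This is one of the values $h_{u,w}(y)$, so it satisfies all unary atoms on $y$.

Consider an atom $R(y,y')$ in $X$ with $R\neq\mathbf{desc}$. The relation $R\cap I^2$ is a chain in the componentwise order. For $\mathbf{child}$ and $\mathbf{fc}$, this is because $I$ has only one non-leaf at each depth. For $\mathbf{ns}$, it is because related nodes are consecutive in the order. So $R\cap I^2$ is closed under componentwise minima and maxima. Since $y\sqsubseteq y'\sqsubseteq y$, the values $h(y)$ and $h(y')$ are defined with the same index sets. Thus $h$ satisfies the atom.

Consider an atom $\mathbf{desc}(y,y')$ in $X$. Every interval containing $y$ contains the added variable $y''$, so $h(y)$ is a non-leaf. It is therefore an ancestor of all deeper nodes of $I$. Let $u$ attain the maximum for $y$. For every $w\in X$ with $y'\sqsubseteq w$, both $y$ and $y'$ lie in $[u,w]$, and
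$$\mathrm{depth}(h(y))\leq \mathrm{depth}(h_{u,w}(y))<\mathrm{depth}(h_{u,w}(y')).$$
As $u\sqsubseteq y'$, we have $h(y')\geq\min_w h_{u,w}(y')$. So $h(y')$ is deeper than $h(y)$. ∎

A node is *free* for a match if no variable is mapped to it or to one of its siblings. Among any $n+1$ nodes of a segment, at least one is free.

**Lemma 9.** *Let $h$ be a match of a convex set $Y$, let $(p,q)$ be a corridor whose endpoints are free, and let $X=h^{-1}(I(p,q))$. Then $X$ is convex. Every atom joining $X$ and $Y\setminus X$ is a $\mathbf{desc}$-atom, and it either enters $X$ from an ancestor of $p$ or leaves $X$ towards a descendant of $q$.*

*Proof.* The parent, siblings, and children of an interior node are interior nodes, $p$, $q$, or siblings of $q$. Since $p$ and $q$ are free, only $\mathbf{desc}$-atoms can join $X$ and $Y\setminus X$, and they have the stated form.

Now take a chain of atoms witnessing $u\sqsubseteq w$ for some $u,w\in X$. It lies in $Y$, as $Y$ is convex. If it leaves $X$, it reaches a descendant of $q$. From there it cannot return, because it moves upward only one edge at a time and $q$ is free. Hence it stays in $X$. ∎

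**A local operator.** Let $\rho=n+4$. Let $Z$ be the set of nodes within distance $\rho$ of a junction, where distance is measured along undirected $\mathbf{child}$-edges. Let $N(v)$ consist of $Z$ and the nodes within distance $\rho$ of $v$.

Besides the intensional facts, we use a fact $\mathit{Fit}_{r,u,w}(p,q)$ for every rule $r$, all variables $u,w$ of $r$, and every corridor with an endpoint in $Z$. Its intended meaning is that $[u,w]$ fits $(p,q)$. Its *site* is $q$ if $p\in Z$, and $p$ otherwise. The site of an intensional fact $P(v)$ is $v$.

Let $S$ be a set of facts and $Y$ a convex set of variables of $r$. An *outline of $Y$ at $v$* consists of a partition $Y=X_0\cup\dots\cup X_m$ with $m\leq n$ and possibly empty parts, a match $g:X_0\to N(v)$ relative to $S$, and corridors $(p_i,q_i)$ for $1\leq i\leq m$. Put $\mathit{top}(y)=\mathit{bot}(y)=g(y)$ for $y\in X_0$. Put $\mathit{top}(y)=p_i$ and $\mathit{bot}(y)=q_i$ for $y\in X_i$ with $i\geq1$. We require:

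- **(O1)** One of $p_i,q_i$ is in $Z$, the other is in $N(v)$, and $\mathit{Fit}_{r,u,w}(p_i,q_i)\in S$ for all $u,w\in X_i$.
- **(O2)** Every atom joining two parts has the form $\mathbf{desc}(y,y')$, where $\mathit{bot}(y)$ equals $\mathit{top}(y')$ or is an ancestor of it.

The monotone operator $\Phi$ maps $S$ to the set of the following facts:

- $P(v)$, if the set of all variables of a rule with head $P(x)$ has an outline at $v$ with $x\in X_0$ and $g(x)=v$;
- $\mathit{Fit}_{r,u,w}(p,q)$, if $[u,w]$ has an outline at the site of this fact in which $g(X_0)\subseteq I(p,q)$ and all $p_i,q_i$ lie on the path from $p$ to $q$.

Whether a fact with site $v$ belongs to $\Phi(S)$ depends only on the facts of $S$ with site in $N(v)$.

**Lemma 10.** *The intensional facts in the least fixed point of $\Phi$ are exactly those derived by $\mathcal P$.*

*Proof.* Let $S$ be the least fixed point of $\Phi$. Let $M$ consist of the intensional facts derived by $\mathcal P$, together with the $\mathit{Fit}$-facts whose intended meaning is true relative to them.

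*Step 1: $S\subseteq M$.* Take an outline of $Y$ relative to $M$. By (O1) and Lemma 8, each $X_i$ with $i\geq1$ has a match in $I(p_i,q_i)$. All its values are descendants of $p_i$. If $y\in X_i$ is the source of a $\mathbf{desc}$-atom, then $y''\in X_i$ by convexity of $Y$ and (O2). So $y$ is mapped to a non-leaf, and hence to an ancestor of $q_i$. By (O2), these matches and $g$ together form a match of $Y$. Thus $\Phi(M)\subseteq M$, and $S\subseteq M$.

*Step 2: If $[u,w]$ fits $(p,q)$ relative to $S$, and $p$ or $q$ is in $Z$, then $\mathit{Fit}_{r,u,w}(p,q)\in S$.* We use induction on the length of the corridor. Let $h$ be a match of $[u,w]$ in $I(p,q)$, and let $v$ be the site of the fact. If at most $n$ nodes lie strictly between $p$ and $q$, then $I(p,q)\subseteq N(v)$, and $h$ itself is an outline.

Otherwise choose a free node $c$ among the $n+1$ such nodes closest to $v$. Let $(p_1,q_1)$ be $(p,c)$ if $v=q$, and $(c,q)$ if $v=p$. Both endpoints are free, one is in $Z$, and $c\in N(v)$. By Lemma 9, the set $X_1=h^{-1}(I(p_1,q_1))$ is convex. So all its intervals fit $(p_1,q_1)$, and the induction hypothesis gives (O1). The remaining variables are mapped within distance $n+2$ of $v$ and form $X_0$. Lemma 9 gives (O2).

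*Step 3: $S$ is closed under the rules of $\mathcal P$.* Let $h$ match the body of a rule with head $P(x)$, relative to $S$, and let $v=h(x)$. Let $v^\circ$ be the parent of $v$ if $v$ is a leaf, and $v$ itself otherwise. If $v^\circ$ lies on a segment, remove it from that segment. Call the resulting paths, and all other segments, *pieces*. Each piece lies between two junctions, or between a junction and $v^\circ$.

In every piece with at least $2n+2$ nodes, choose a free node $p_i$ among the first $n+1$ nodes and a free node $q_i$ among the last $n+1$. One of them is in $Z$ and the other is in $N(v)$. Put $X_i=h^{-1}(I(p_i,q_i))$, omitting empty sets, and let $X_0$ contain the remaining variables. No interior contains $v$, so $x\in X_0$.

A non-leaf outside the interiors is within distance $n+1$ of a junction or of $v^\circ$. A leaf outside the interiors is a child of such a node or a sibling of some $q_i$. Hence $h(X_0)\subseteq N(v)$.

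By Lemma 9, each $X_i$ with $i\geq1$ is convex, so Step 2 gives (O1). Lemma 9 also gives (O2). For an atom from $X_i$ to $X_j$ with distinct $i,j\geq1$, note that $q_i$ is an ancestor of a node of $I(p_j,q_j)$ but lies on another piece, so it is an ancestor of $p_j$. Thus $P(v)\in\Phi(S)=S$. ∎

*Proof of Theorem 7.* The non-leaves lie on at most $k$ paths from the root. A ball of radius $\ell\geq1$ therefore has at most $(d+1)k(2\ell+1)$ nodes. So the set $Z^+$ of nodes within distance $2\rho$ of a junction has polynomial size, and every node is the site of polynomially many facts.

The algorithm first guesses the part of the tree on $Z^+$, including which junctions are joined by segments, and keeps it throughout. It then generates the segments one after another, from top to bottom, consistently with $Z^+$ at both ends. While doing so, it stores a *window* of $2\rho+1$ consecutive nodes of the segment together with their children. A shorter segment is stored whole. The stored data determine all extensional relations on the stored nodes, including $\mathbf{desc}$, and also which pairs of them are corridors.

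A bag consists of the facts with site in $Z^+$ or in the current window, which is initially empty. These bags form a path on which every fact occurs consecutively. If $v\in Z$, then $N(v)\subseteq Z^+$. If $v\notin Z$, the ball of radius $\rho$ around $v$ contains no junction and so lies in a window. Hence Lemma 6 applies to $\Phi$.

The algorithm guesses the ordered sets $S\cap\beta$ and an accepting run of the automaton along the way. It checks the conditions of Lemma 6 by enumerating outlines, each of which has polynomial size. By Lemma 10, it thereby determines the results of both queries, and it accepts if they witness non-containment. All of this needs polynomial space, and Savitch's theorem completes the proof. ∎

## 6 Final Remarks

For a fixed regular class $\mathcal C$ of bounded degree, an automaton for the $\mathcal C$-trees over a given alphabet can be computed in polynomial time. Theorems 5 and 7 therefore apply whenever the respective parameter is bounded. Otherwise, we conjoin $Q_1$ with the query from Theorem 1(d) and use Theorem 1(b) and (c). Together with Theorem 2, this yields our main result.

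**Corollary 11.** *Let $\mathcal C$ be an infinite regular class of shapes of bounded degree, and let $\tau_u\subseteq\tau\subseteq\tau_{GK}^{\mathbf{child}}$. Emptiness, equivalence, and containment of Boolean queries on $\mathcal C$-trees are complete for the following classes.*

| Class $\mathcal C$ | Example | $\mathrm{mDatalog}(\tau)$ | $\mathrm{mDatalog}(\tau^{\mathbf{desc}})$ |
|---|---|---|---|
| boundedly many twigs | paths, binary caterpillars | PSPACE | PSPACE |
| unboundedly many twigs, bounded Strahler number | combs | PSPACE | EXPSPACE |
| unbounded Strahler number | binary trees | EXPTIME | 2EXPTIME |

By the hierarchy theorems, the increase in the last two rows is unconditional.

Frochaux and Schweikardt [7] give two routes to hardness. Their reduction from the validity problem of [3] uses $\mathbf{desc}$ only in $Q_2$. Their emptiness result uses it only in $Q_1$. Both yield 2EXPTIME-hardness, but on thin trees they come apart. Call a tree a *lobster* if every node is within distance 2 of one root-to-leaf path. Every comb is a lobster. Appendix B proves the following.

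**Proposition 12.** *On ranked lobsters, containment $Q_1\subseteq Q_2$ for Boolean $\mathrm{mDatalog}(\tau_u^{\mathbf{root},\mathbf{leaf},\mathbf{desc}})$ is EXPSPACE-complete if only $Q_1$ may use $\mathbf{desc}$, and PSPACE-complete if only $Q_2$ may use it.*

Corollary 11 does not cover classes of unbounded degree, or fixed schemas that restrict the labels as well as the shapes. We leave these classifications open.

# APPENDIX

## A Transferring Hardness to a Class of Shapes

*Proof of Lemma 3.* Let $d\geq1$ bound the degree in $\mathcal C$. A tree *embeds* into a shape if there is an injection of its nodes that preserves and reflects the ancestor relation. We first show that, in each of the three cases, the tree accepted by $Q$ embeds into a member of $\mathcal C$.

(i) An infinite class of bounded degree has unbounded height.

(ii) Take a shape with more than $d^m$ twigs. Some path from its root to a twig passes through $m$ nodes that have at least two non-leaf children. At each of these nodes, a non-leaf child off the path and one of its children can serve as tooth and tip. So every comb whose main path has at most $m$ non-leaves embeds.

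(iii) A tree of Strahler number at least $h+1$ has a node with two children of Strahler number at least $h$. By induction, every tree of degree at most 2 and height at most $h$ embeds into every shape of Strahler number at least $h$.

Now let
$$\Sigma'=(\Sigma\cup\{\circ\})\times\{0,\dots,d\}\times\{1,\dots,d\}.$$
The label $(\alpha,r,i)$ has arity $r$ and *index* $i$. A node is a *dummy* if $\alpha=\circ$, and *real* otherwise. The real nodes of a tree $T'$, with the inherited ancestor relation, form a $\Sigma$-labeled forest $T^-$.

For $c,c_1,\dots,c_r\in\{0,1,2\}$, the query $Q'$ has the rule
$$N_c(x)\leftarrow\mathbf{label}_{(\alpha,r,i)}(x),\ \textstyle\bigwedge_{j=1}^r\big(\mathbf{child}(x,y_j),\mathit{Index}_j(y_j),N_{c_j}(y_j)\big)$$
in two cases: if $\alpha=\circ$ and $c=\sum_jc_j$, and if $\alpha\in\Sigma$ has arity $\sum_jc_j$ and $c=1$. The indices are distinct, so this rule inspects each child exactly once. By induction, $N_c(v)$ implies that the real nodes in the subtree of $v$ form $c$ ranked $\Sigma$-trees. Conversely, if $T^-$ is a ranked tree and the children of each node are indexed consecutively from 1, the root satisfies $N_1$.

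Next, $Q'$ evaluates $Q$ on $T^-$. It reads labels from the first component and restricts all variables of $Q$ to real nodes. The $\mathbf{desc}$-atoms need no change. A rule $H(x)\leftarrow\mathbf{child}(x,y),B(y)$ is replaced by
$$\begin{aligned}
B^{\uparrow}(x)&\leftarrow B(x)\\
B^{\uparrow}(x)&\leftarrow \mathit{Dummy}(x),\mathbf{child}(x,y),B^{\uparrow}(y)\\
H(x)&\leftarrow \mathit{Real}(x),\mathbf{child}(x,y),B^{\uparrow}(y).
\end{aligned}$$
Rules of the other form are treated symmetrically. Finally, $Q'$ accepts if the root satisfies $N_1$ and $P^{\uparrow}$, where $P$ is the query predicate of $Q$.

If $Q'$ accepts $T'$, then $T^-$ is a ranked tree accepted by $Q$. Conversely, suppose that a ranked tree accepted by $Q$ embeds into a shape in $\mathcal C$. Label the image accordingly, make all other nodes dummies, and index siblings consecutively. This gives a $\mathcal C$-tree accepted by $Q'$. ∎

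## B Containment on Lobsters

*Proof of Proposition 12.* Lobsters have Strahler number at most 2 and are recognised by a tree automaton of polynomial size. So the first claim follows from Theorem 5 and Lemma 4. The lower bound in the second claim holds already on paths, by Theorem 2(c).

For the upper bound we use the arc-consistency method of [9]. Call the distinguished path of a lobster its *spine*. The queries do not see the sibling order, so we may assume that every spine node is last among its siblings. Order the nodes by depth, and then from left to right.

We claim that $\mathbf{child}$ and $\mathbf{desc}$ are closed under componentwise minimum. If $a<a'$, every child of $a$ precedes every descendant of $a'$. This settles $\mathbf{child}$. For $\mathbf{desc}$, it suffices to consider pairs $(a,b)$ and $(a',b')$ with $a<a'$ and $b'<b$. Then $b$ is not a child of $a$, so $a$ is on the spine. Hence $a$ is last at its depth, and $b'$ is at least two levels deeper than $a$. In a lobster, every such node is a descendant of $a$. This proves the claim.

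The query $Q_2$ rejects a tree iff some set $M$ of intensional facts is closed under its rules and omits the query fact at the root. We guess $M$ node by node, along with the labels. For each rule, we must verify that the conditions "the body holds relative to $M$, and the head is not in $M$" have no solution.

For every variable $y$ of the rule, define the *dead* nodes inductively. A node $v$ is dead for $y$ if it violates a unary condition on $y$. It is also dead for $y$ if, for some binary atom on $y$ and a variable $y'$, all nodes that satisfy this atom together with $v$ are dead for $y'$.

The values of a solution are never dead. Conversely, suppose that every variable has a live node, and map each variable to its least live node. For each binary atom, both chosen nodes have live partners. Closure under minimum then shows that the chosen nodes satisfy the atom. So there is no solution iff some variable is dead everywhere.

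The conditions "all descendants are dead" and "all ancestors are dead" can be computed by recursion along $\mathbf{child}$-edges. With these auxiliary facts, deadness is the least fixed point of a monotone operator in which a fact at $v$ depends only on $v$, its parent, and its children. The algorithm of Theorem 5 verifies this fixed point together with that of $Q_1$. For each rule of $Q_2$, it guesses a variable and checks that this variable is dead at every node. This needs polynomial space. ∎
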